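# On the stability sets of Fenchel duality in finite dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** To two proper convex functions on $\mathbb R^n$ with intersecting domains we attach four sets of linear perturbations: those with finite primal value, with feasible Fenchel dual, with equal finite optimal values, and with equal finite optimal values and dual attainment. We determine exactly which quadruples of sets occur, and which of them occur for lower semicontinuous functions. If the primal value is finite for all perturbations, the sets on which Fenchel duality can hold are precisely the $F_\sigma$ sets invariant under the translations along some line. This contains the theorem of Boţ and Löhne on totally Fenchel unstable pairs. We also show that for $f+g\circ L$, with $L:\mathbb R^n\to\mathbb R^m$ linear, totally unstable pairs exist if and only if $L$ is injective and not surjective.

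**Keywords** conjugate function · Fenchel duality · duality gap · face of a convex set

**Mathematics Subject Classification (2020)** 90C25 · 90C46 · 52A20

## 1 Introduction

Let $n\ge1$ and let $f,g:\mathbb R^n\to\overline{\mathbb R}$ be proper convex functions with $\operatorname{dom}(f)\cap\operatorname{dom}(g)\neq\emptyset$. We write $f^*(p)=\sup_x\{\langle p,x\rangle-f(x)\}$ for the *conjugate* of $f$. Weak duality for the minimization of $f+g-\langle p,\cdot\rangle$ is the inequality

$$(f+g)^*(p)\le\inf_{y\in\mathbb R^n}\{f^*(p-y)+g^*(y)\}. \tag{1}$$

Its behaviour as $p$ varies is recorded by the sets

$$\begin{aligned}
D&=\operatorname{dom}((f+g)^*), & Z&=\{p\in B:\text{equality holds in (1)}\},\\
B&=\operatorname{dom}(f^*)+\operatorname{dom}(g^*),\quad & S&=\{p\in Z:\text{the infimum in (1) is attained}\}.
\end{aligned}$$

We call $S\subseteq Z\subseteq B\subseteq D$ the *duality chain* of the pair $f,g$, and $S$ its *stability set*. The functions $f-\langle p,\cdot\rangle$ and $g$ *satisfy Fenchel duality* if (1) is an equality with attained infimum, that is, if $p\in S$ or $p\notin D$. *Stable Fenchel duality* means that this happens for all $p$, or $S=D$. Following Simons [10], the pair is *totally Fenchel unstable* if it happens exactly for $p=0$. Since $D$ is convex, this amounts to $D=\mathbb R^n$ and $S=\{0\}$.

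Much is known about the equality $S=D$. For lower semicontinuous functions it follows from the Attouch–Brézis condition [1], and it is characterized by the closedness condition of Boţ and Wanka [4]. Pataki [7] described the semidefinite systems for which strong duality fails for some objective. Facial reduction restores duality after a modification of the functions (see Scott [9]).

Simons found totally Fenchel unstable pairs in infinite dimensions, and a question of his about them was answered by Boţ and Csetnek [2]. In [10, Problem 11.6] he asked whether such pairs exist in $\mathbb R^n$. Boţ and Löhne [3, Theorem 2] proved that they do not. Other solutions are due to Zălinescu [11] and to a referee of [3] (see [3, Remark 1]). This theorem excludes one configuration of the sets $D$ and $S$, which suggests the following question.

**Problem** *Which chains $S\subseteq Z\subseteq B\subseteq D$ of subsets of $\mathbb R^n$ are duality chains?*

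Theorem 2 answers it in every dimension, with no regularity or coercivity assumption. There are four conditions:

- $B$ and $D$ are nonempty convex $F_\sigma$ sets.
- $S$ is built, by formula (3) below, from closed sets and $G_\delta$ unions of faces of $D$.
- $B\setminus Z$ is built, by formula (4), from open sets and $G_\delta$ unions of faces of $B$.
- Unless $S=D$, all four sets are invariant along a common line.

Lower semicontinuity of $f$ and $g$ adds exactly one condition, namely that $Z$ contains the relative interior of $D$.

The invariance along a line comes from the separation argument in [3, Remark 1] and the recession argument in the proof of [3, Theorem 2], and we do not claim that idea. Our contribution consists of the two facial conditions and the proof that the list is complete. As a consequence, $T\times\mathbb R$ is a stability set with $D=\mathbb R^n$ for every $F_\sigma$ set $T\subseteq\mathbb R^{n-1}$. Stability sets which are not $F_\sigma$ first appear in dimension three. A simpler face by face description is valid exactly up to dimension three. Finally, Theorem 3 identifies the linear maps $L$ for which the theorem of Boţ and Löhne extends to $f+g\circ L$.

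## 2 The result

We denote by $|\cdot|$ the Euclidean norm, by $\delta_C$ the indicator function of a set $C$ and by $\operatorname{ri}(C)$ its relative interior. For a function $f$, $\operatorname{epi}(f)$ is its epigraph and $\bar f$ its lower semicontinuous (lsc) hull. A *rational ball* is an open ball with rational centre and radius. A set $C$ is *invariant along* $z$ if $C+\mathbb Rz=C$.

An $F_\sigma$ set is a countable union of closed sets, a $G_\delta$ set is a countable intersection of open sets, and a $G_{\delta\sigma}$ set is a countable union of $G_\delta$ sets. In $\mathbb R^m$ the $F_\sigma$ sets are the $\sigma$-compact sets. They are therefore preserved by continuous images, finite products, sums and convex hulls. A nonempty convex $F_\sigma$ set is the union of an increasing sequence of nonempty compact convex sets. In the propositions below, $m=0$ is allowed.

Let $C\subseteq\mathbb R^m$ be convex. The smallest face of $C$ containing $p\in C$ is

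$$F_C(p)=\{x\in C:\ p=\lambda x+(1-\lambda)y\text{ for some }y\in C,\ \lambda\in(0,1)\}. \tag{2}$$

The relative interiors of the nonempty faces, which we call *cells*, partition $C$, and $p\in\operatorname{ri}(F_C(p))$ [8, Theorem 18.2]. Consequently, *a convex function which is finite on $C$ is continuous at $p$ relative to $F_C(p)$* [8, Theorem 10.1].

We denote by $\mathcal E(C)$ the family of all sets $E\subseteq C$ which are $G_\delta$ relative to $C$ and are unions of faces of $C$. The latter means that $F_C(p)\subseteq E$ for all $p\in E$. This family contains $\emptyset$ and is closed under finite unions.

**Definition 1** A chain $S\subseteq Z\subseteq B\subseteq D$ of subsets of $\mathbb R^m$ is *admissible* if $B$ and $D$ are nonempty convex $F_\sigma$ sets and there are representations

$$S=\bigcup_{k\ge1}\bigcap_{j\ge1}(A_{kj}\cup E_{kj}),\qquad A_{kj}\text{ closed in }D,\quad E_{kj}\in\mathcal E(D), \tag{3}$$

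$$B\setminus Z=\bigcup_{j\ge1}(V_j\cap E_j),\qquad V_j\text{ open in }\mathbb R^m,\quad E_j\in\mathcal E(B). \tag{4}$$

We need two classical facts (see [8, Theorem 16.4] and [4, Theorem 2.1]).

**Theorem 1** *Let $f,g:\mathbb R^n\to\overline{\mathbb R}$ be proper and convex, with intersecting domains.*

*(a) If $\operatorname{ri}(\operatorname{dom}(f))\cap\operatorname{ri}(\operatorname{dom}(g))\ne\emptyset$, then stable Fenchel duality holds.*

*(b) If $f$ and $g$ are lsc, then $\operatorname{epi}((f+g)^*)=\operatorname{cl}(\operatorname{epi}(f^*)+\operatorname{epi}(g^*))$.*

As in [3], we work with epigraphs. By a *model* on $\mathbb R^m$ we mean a pair $(\varphi,K)$, where $\varphi:\mathbb R^m\to\overline{\mathbb R}$ is proper, convex and lsc, and $K\subseteq\operatorname{epi}(\varphi)$ is a nonempty convex $F_\sigma$ set with $K+(\{0\}\times\mathbb R_+)=K$. The function $\psi(p)=\inf\{r:(p,r)\in K\}$ is then convex, and $\psi\geq\varphi$. The *chain of the model* consists of

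$$D=\operatorname{dom}(\varphi),\quad B=\operatorname{dom}(\psi),\quad Z=\{p\in B:\psi(p)=\varphi(p)\},\quad S=\{p\in D:(p,\varphi(p))\in K\}.$$

The duality chain of $f,g$ is the chain of the model

$$\varphi=(f+g)^*,\qquad K=\operatorname{epi}(f^*)+\operatorname{epi}(g^*). \tag{5}$$

For every model we have $\operatorname{ri}(\operatorname{epi}(\varphi))=\{(p,r):p\in\operatorname{ri}(D),\ r>\varphi(p)\}$ and $\operatorname{ri}(\operatorname{cl}(K))=\operatorname{ri}(K)$ [8, Lemma 7.3 and Theorem 6.3]. Hence

$$\operatorname{cl}(K)=\operatorname{epi}(\varphi)\iff\operatorname{ri}(D)\subseteq Z. \tag{6}$$

We first show that the chains of models are exactly the admissible chains. The following proposition supplies members of $\mathcal E(C)$. Its second assertion is well known for the skeletons of a convex body.

**Proposition 1** *Let $C\subseteq\mathbb R^m$ be a convex $F_\sigma$ set, let $A\subseteq C$ be $F_\sigma$ and let $d\ge0$ be an integer. Then the sets*

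$$C[A]=\{p\in C:F_C(p)\cap A=\emptyset\}\quad\text{and}\quad C^{(d)}=\{p\in C:\dim F_C(p)\le d\}$$

*belong to $\mathcal E(C)$.*

*Proof* Both are unions of faces, since $x\in F_C(p)$ implies $F_C(x)\subseteq F_C(p)$. By (2), $C\setminus C[A]$ is the image of $A\times C\times(0,1)$ under $(x,y,\lambda)\mapsto\lambda x+(1-\lambda)y$, so it is $F_\sigma$. The set $C\setminus C^{(d)}$ is the projection onto the first factor of the $F_\sigma$ set of all $(p,v_0,\dots,v_d)$ with $v_0,\dots,v_d$ linearly independent and $p\pm v_i\in C$ for all $i$. So it is $F_\sigma$ as well. □

**Proposition 2** *The chain of every model $(\varphi,K)$ is admissible.*

*Proof* The set $D$ is the union of the closed sets $\{\varphi\le k\}$, and $B$ is a projection of $K$. Both are therefore nonempty, convex and $F_\sigma$.

*Step 1: the representation (4).* For rationals $q<q'$ put

$$A=\{p\in B:\varphi(p)>q\ \text{ or }\ \psi(p)<q'\}.$$

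This set is $F_\sigma$, because $\{\varphi>q\}$ is open and $\{\psi<q'\}$ is the projection of $\{(p,r)\in K:r<q'\}$. For a rational ball $V$, Proposition 1 gives $B[V\cap A]\in\mathcal E(B)$, and

$$V\cap B[V\cap A]\subseteq B\setminus A\subseteq B\setminus Z.$$

These countably many sets cover $B\setminus Z$. Indeed, for $p\in B\setminus Z$ choose $q,q'$ with $\varphi(p)<q<q'<\psi(p)$. Both $\varphi$ and $\psi$ are continuous at $p$ relative to $F_B(p)$. So some rational ball $V\ni p$ satisfies $F_B(p)\cap V\cap A=\emptyset$.

*Step 2: a continuity property of $\varphi$.* Fix $d\in\{0,\dots,m\}$ and put $\Delta_d=D^{(d)}\setminus D^{(d-1)}$, where $D^{(-1)}=\emptyset$. Let $\mathcal W$ be the countable family consisting of $\emptyset$ and of the sets

$$W=(V\cap D)\setminus\bigcup_{i=0}^dD\big[U_i\cap\{\varphi\le q\}\big], \tag{7}$$

where $V,U_0,\dots,U_d$ are rational balls and $q\in\mathbb Q$. By Proposition 1, each $D\setminus W$ is the union of a set closed in $D$ and a member of $\mathcal E(D)$. We claim that for $p\in\Delta_d$ and $\varepsilon>0$ there is $W\in\mathcal W$ with $p\in W$ and

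$$|p'-p|<\varepsilon,\quad|\varphi(p')-\varphi(p)|<\varepsilon\qquad\text{for all }p'\in W\cap\Delta_d. \tag{8}$$

Choose a rational $q\in(\varphi(p),\varphi(p)+\varepsilon)$. By continuity relative to $F_D(p)$, there are affinely independent points $v_0,\dots,v_d\in F_D(p)$ with barycentre $p$ and $\varphi(v_i)\le q$.

For $v_i'$ near $v_i$, the matrix $M$ with columns $(v_i',1)$ has rank $d+1$. The vector $(M^TM)^{-1}M^T(p',1)$ depends continuously on $v_0',\dots,v_d',p'$, and it gives the barycentric coordinates of $p'$ whenever $p'\in\operatorname{aff}\{v_0',\dots,v_d'\}$. At $(v_0,\dots,v_d,p)$ its entries are positive. Hence there are rational balls $U_i\ni v_i$ and $V\ni p$ such that any points $v_i'\in U_i$ are affinely independent and satisfy

$$V\cap\operatorname{aff}\{v'_0,\dots,v'_d\}\subseteq\operatorname{conv}\{v'_0,\dots,v'_d\}.$$

Since $\varphi$ is lsc, we may shrink $V$ so that $|p'-p|<\varepsilon$ and $\varphi(p')>\varphi(p)-\varepsilon$ for all $p'\in V$.

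The resulting set (7) contains $p$, as the points $v_i$ show. If $p'\in W\cap\Delta_d$, there are $v_i'\in F_D(p')\cap U_i$ with $\varphi(v_i')\le q$. As $\dim F_D(p')=d$, the point $p'$ lies in their affine hull, and thus in their convex hull. So $\varphi(p')\le q$, which proves (8).

*Step 3: the representation (3).* Write $K=\bigcup_lK_l$ with $K_l$ closed and put $S_l=\{p\in D:(p,\varphi(p))\in K_l\}$. Fix $l$ and $d$. Let $W_1,W_2,\dots$ list, possibly with repetitions, the members of $\mathcal W$ that miss $S_l\cap\Delta_d$. By (8) and the closedness of $K_l$, they cover $\Delta_d\setminus S_l$. Write $D\setminus D^{(d-1)}=\bigcup_iA_i$ with $A_i$ compact. Then

$$S_l\cap\Delta_d=\bigcup_i\Big(A_i\cap D^{(d)}\cap\bigcap_j(D\setminus W_j)\Big).$$

Every set being intersected has the form $A\cup E$ with $A$ closed in $D$ and $E\in\mathcal E(D)$. The union over $l$ and $d$ gives (3). □

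For the converse we use the representation of convex $F_\sigma$ sets as projections of closed convex sets, which goes back to Klee [6]. We prove the version that we need.

**Proposition 3** *Every nonempty convex $F_\sigma$ set $C\subseteq\mathbb R^m$ is the domain of a convex function $\omega:\mathbb R^m\to[0,+\infty]$ with compact sublevel sets.*

*Proof* Write $C=\bigcup_{l\ge1}C_l$ with $C_l$ nonempty, compact and convex, and put $a_l=l(1+\max_{x\in C_l}|x|)$. Let $Q$ be the set of all points $(\sum_l\lambda_lx_l,s)$ with

$$x_l\in C_l,\qquad\lambda_l\ge0,\qquad\sum_l\lambda_l=1,\qquad\sum_l\lambda_la_l\le s<+\infty.$$

Such a representation satisfies

$$\sum_{l>N}\lambda_l(1+|x_l|)\le s/N\qquad(N\geq1), \tag{9}$$

so the series converges. The set $Q$ is convex because the sets $C_l$ are.

Given a sequence in $Q\cap\{s\le c\}$, pass to a subsequence along which $s$, every $\lambda_l$ and every $x_l$ converge. By (9), the limit weights sum to one, and the points $\sum_l\lambda_lx_l$ converge to the corresponding sum of the limits. The constraint $\sum_l\lambda_la_l\le s$ is preserved by Fatou's lemma. Thus $Q\cap\{s\le c\}$ is compact, and $Q$ is the epigraph of a nonnegative convex function $\omega$ with compact sublevel sets.

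Clearly $C\subseteq\operatorname{dom}(\omega)$. Suppose that some $x=\sum_l\lambda_lx_l$ as above is not in $C$. Then $x$ can be properly separated from $\operatorname{conv}\{x_l:\lambda_l>0\}$ [8, Theorem 11.3]. So there is $a$ with $\langle a,x_l\rangle\le\langle a,x\rangle$ whenever $\lambda_l>0$, strictly for at least one such $l$. Summing with the weights $\lambda_l$ gives a contradiction. □

**Proposition 4** *Every admissible chain in $\mathbb R^m$ is the chain of a model on $\mathbb R^m$.*

*Proof* Take the function of Proposition 3 for $D$ and add $|\cdot|^2$ to it. This gives a convex lsc function $\omega\ge|\cdot|^2$ with domain $D$. Put $\rho=\omega+|\cdot|^2$.

For $\theta\in\{\omega,\rho\}$, call $M\subseteq D$ a *contact set of $\theta$* if

$$M=\{p\in D:u(p)=\theta(p)\}$$

for some convex lsc function $u$ with $\theta-1\le u\le\theta$. A countable intersection of contact sets of $\theta$ is again one: use $\sum_{j\geq1}2^{-j}u_j$, which is lsc because $u_j\ge-1$.

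*Step 1: every $E\in\mathcal E(D)$ is a contact set of $\omega$.* We may assume $E\ne D$. The set $D\setminus E$ is $F_\sigma$, and it is convex by (2). So it is a countable union of nonempty compact convex sets. Let $C$ be one of them.

The nonempty closed convex sets $\operatorname{epi}(\omega)$ and $\operatorname{epi}(\omega-1+\delta_C)$ both have the recession cone $\{0\}\times\mathbb R_+$. The convex hull of two nonempty closed convex sets with the same recession cone is closed [8, Corollary 9.8.1]. Here it is therefore the epigraph of a convex lsc function $u$ with $\omega-1\le u\le\omega$ and $u=\omega-1$ on $C$.

If $p\in E$ and $p=\lambda x+(1-\lambda)y$ with $x\in C$, $y\in D$ and $\lambda\in[0,1]$, then $\lambda=0$, since otherwise $x\in F_D(p)\subseteq E$. Thus $u=\omega$ on $E$. We have found a contact set that contains $E$ and misses $C$. The intersection of these countably many contact sets is $E$.

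*Step 2: if $A$ is closed in $D$ and $E\in\mathcal E(D)$, then $A\cup E$ is a contact set of $\rho$.* Write $A=D\setminus V$ with $V$ open. There is a $C^2$ function $b:\mathbb R^m\to[0,1]$ with $\{b>0\}=V$ and $\|\nabla^2b\|\le1$. To obtain it, write $V$ as a countable union of open balls and add sufficiently small bump functions which are positive exactly on these balls. Then $\rho-b$ is convex and lsc. If $u$ is the function given for $E$ by Step 1, then

$$\max\{u+|\cdot|^2,\ \rho-b\}$$

is convex and lsc and lies between $\rho-1$ and $\rho$. On $D$ it equals $\rho$ exactly on $A\cup E$.

*Step 3: the model.* By (3) and Step 2, $S=\bigcup_{k\ge1}M_k$, where each $M_k$ is a contact set of $\rho$, given by a function $u_k$. Define

$$\varphi=|\cdot|^2+\sum_{l\ge1}2^{-l}u_l,\qquad\varphi_k=|\cdot|^2+2^{-k}\rho+\sum_{l\ge1,\ l\ne k}2^{-l}u_l\quad(k\ge1),$$

and put $\varphi_0=\varphi+1$ and $M_0=\emptyset$. These functions are convex and lsc with domain $D$, the function $\varphi-|\cdot|^2$ is convex, and

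$$\varphi\le\varphi_k\le\varphi+2^{-k},\qquad\{p\in D:\varphi_k(p)=\varphi(p)\}=M_k\qquad(k\ge0). \tag{10}$$

With the sets from (4), put $B_0=B$ and $B_k=B\setminus\bigcup_{j\le k}(V_j\cap E_j)$. These are $F_\sigma$ sets containing $Z$. Finally, let

$$P=\bigcup_{k\ge0}\big(\operatorname{epi}(\varphi_k)\cap(B_k\times\mathbb R)\big),\qquad K=\operatorname{conv}(P).$$

Then $(\varphi,K)$ is a model with $\operatorname{dom}(\varphi)=D$. Since $B$ is convex, $\operatorname{dom}(\psi)=B$.

*Step 4: the sets $S$ and $Z$.* Every $(p,r)\in K$ is a finite convex combination $\sum_i\lambda_i(x_i,r_i)$ with $\lambda_i>0$ and $(x_i,r_i)\in P$. Here $x_i\in F_B(p)$, and the convexity of $\varphi-|\cdot|^2$ yields

$$r-\varphi(p)\ge\sum_i\lambda_i\big(|x_i-p|^2+r_i-\varphi(x_i)\big),\qquad\text{where } r_i\geq\varphi(x_i). \tag{11}$$

If $(p,\varphi(p))\in K$, then (11) forces $(p,\varphi(p))\in P$, and $p\in S$ by (10). Conversely, if $p\in S$, then $p\in M_k$ for some $k$, and $p\in Z\subseteq B_k$. So $(p,\varphi(p))\in P\subseteq K$.

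If $p\in Z$, then $p\in B_k$ for all $k$, and (10) gives $\psi(p)=\varphi(p)$.

It remains to consider $p\in B\setminus Z$, say $p\in V_l\cap E_l$. Since $p\notin S$, we have $\varphi_k(p)>\varphi(p)$ for all $k$. By continuity relative to $F_B(p)$, there is $c>0$ such that every $x\in F_B(p)$ with $|x-p|^2<c$ satisfies

$$x\in V_l\quad\text{and}\quad\varphi_k(x)-\varphi(x)\ge c\ \text{ for }k=0,\dots,l-1.$$

Such a point $x$ also lies in $E_l$, so it belongs to no $B_k$ with $k\ge l$. Thus in every representation of a point $(p,r)\in K$, each index $i$ satisfies $|x_i-p|^2\ge c$ or $r_i-\varphi(x_i)\ge c$. By (11), $\psi(p)\ge\varphi(p)+c$. □

Next we show that one additional variable suffices to obtain any model from a pair of functions.

**Proposition 5** *Let $(\varphi,K)$ be a model on $\mathbb R^m$ and let $g=\delta_{\mathbb R^m\times\{0\}}$. There is a proper convex function $f$ on $\mathbb R^m\times\mathbb R$, whose domain meets that of $g$, such that*

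$$(f+g)^*(p,s)=\varphi(p),\qquad\operatorname{epi}(f^*)+\operatorname{epi}(g^*)=\{(p,s,r):(p,r)\in K,\ s\in\mathbb R\}.$$

*If $\operatorname{cl}(K)=\operatorname{epi}(\varphi)$, then $f$ can be chosen lsc.*

*Proof* Let $\omega$ be the function of Proposition 3 for $K\subseteq\mathbb R^{m+1}$. The set

$$Q=\{(p,s,r):\ \omega(p,r')\le s\text{ for some }r'\le r\}$$

is convex, and it is closed because $\omega$ has compact sublevel sets. Its image under $(p,s,r)\mapsto(p,r)$ is $K\subseteq\operatorname{epi}(\varphi)$. So $Q$ is the epigraph of a proper convex lsc function $H$ of $(p,s)$.

Put $f_0=H^*$. On $Q$ the variable $s$ is nonnegative and can be increased arbitrarily. Therefore $f_0(x,t)=+\infty$ for $t>0$, while for $t\le0$

$$f_0(x,t)\le f_0(x,0)=\sup_{(p,r)\in K}\{\langle p,x\rangle-r\}\le\varphi^*(x). \tag{12}$$

Define $f(x,t)=f_0(x,t)$ for $t\ne0$ and $f(x,0)=\varphi^*(x)$. Then $f\ge f_0$, $f$ is proper, and its domain meets that of $g$. Moreover, $f$ is convex. Indeed, it is convex on $\{t=0\}$, and it coincides with $f_0$ at the inner points of any other segment in $\{t\le0\}$.

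By (12), $\operatorname{dom}(f_0)$ contains a point $w_0$ with $t<0$. For $w\in\operatorname{dom}(f_0)$ and $\lambda\in(0,1)$ we have

$$f((1-\lambda)w+\lambda w_0)\le(1-\lambda)f_0(w)+\lambda f_0(w_0).$$

Letting $\lambda\to0$ gives $\bar f=f_0$, and so $f^*=H$. Since $\operatorname{epi}(g^*)=\{0\}\times\mathbb R\times\mathbb R_+$, the formula for the sum of the epigraphs follows. Also $(f+g)^*(p,s)=\varphi^{**}(p)=\varphi(p)$.

If $\operatorname{cl}(K)=\operatorname{epi}(\varphi)$, then the last inequality in (12) is an equality, and $f=f_0$ is lsc. □

We can now solve the problem stated in the introduction.

**Theorem 2** *A chain $S\subseteq Z\subseteq B\subseteq D$ in $\mathbb R^n$ is the duality chain of two proper convex functions with intersecting domains if and only if*

*(i) it is admissible, and*

*(ii) either $S=D$, or all four sets are invariant along one and the same vector $z\ne0$.*

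*It is the duality chain of two such functions which are also lsc if and only if, in addition, $\operatorname{ri}(D)\subseteq Z$.*

*Proof* "$\Rightarrow$" Condition (i) follows from Proposition 2 applied to the model (5).

Suppose that $S\ne D$. By Theorem 1(a), the relative interiors of the two domains are disjoint. So there are $z\ne0$ and $\alpha\in\mathbb R$ with $\langle z,\cdot\rangle\le\alpha$ on $\operatorname{dom}(f)$ and $\langle z,\cdot\rangle\ge\alpha$ on $\operatorname{dom}(g)$ [8, Theorem 11.3]. For all $p$ and all $t\ge0$ we get

$$f^*(p+tz)\le f^*(p)+t\alpha,\qquad g^*(p-tz)\le g^*(p)-t\alpha.$$

Thus $K+\mathbb R(z,\alpha)=K$. Since $\langle z,\cdot\rangle=\alpha$ on $\operatorname{dom}(f+g)$, we also have $\varphi(p+tz)=\varphi(p)+t\alpha$ for all real $t$. This proves (ii).

If $f$ and $g$ are lsc, then $\operatorname{ri}(D)\subseteq Z$ by Theorem 1(b) and (6).

"$\Leftarrow$" If $S=D$, take $\omega$ from Proposition 3 with domain $D$. The lsc functions $f=\omega^*$ and $g=0$ have the required chain.

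Otherwise, after an orthogonal change of coordinates, the four sets are $S'\times\mathbb R$, $Z'\times\mathbb R$, $B'\times\mathbb R$ and $D'\times\mathbb R$. The faces of a convex set $C\times\mathbb R$ are the products of the faces of $C$ with $\mathbb R$. Intersecting (3) and (4) with $\mathbb R^{n-1}\times\{0\}$ therefore shows that $S'\subseteq Z'\subseteq B'\subseteq D'$ is admissible in $\mathbb R^{n-1}$. By Proposition 4 it is the chain of a model, and Proposition 5 provides the required functions $f$ and $g$.

If $\operatorname{ri}(D)\subseteq Z$, then $\operatorname{ri}(D')\subseteq Z'$. By (6) and Proposition 5, both functions can then be chosen lsc. □

The conditions simplify when there are few faces. A member of $\mathcal E(C)$ either contains or misses each cell of $C$. Hence every admissible chain satisfies:

(3′) $S$ is a $G_{\delta\sigma}$ set which meets each cell of $D$ in an $F_\sigma$ set;

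(4′) $B\setminus Z$ is a $G_{\delta\sigma}$ set which meets each cell of $B$ in a relatively open set.

**Corollary 1** *Let $S\subseteq D\subseteq\mathbb R^n$, where $D$ is nonempty and convex with at most countably many faces. Then $S$ and $D$ are the first and last sets of a duality chain if and only if $S$ is $F_\sigma$ and either $S=D$ or both sets are invariant along a common vector $z\neq0$. In this case the functions can be chosen lsc and such that $Z=B=D$.*

*In particular, the stability sets of the pairs for which $(f+g)^*$ is finite everywhere are exactly the $F_\sigma$ sets invariant along some nonzero vector.*

*Proof* Necessity follows from Theorem 2 and (3′). Conversely, $D$ is $F_\sigma$, being a countable union of cells. Every $F_\sigma$ subset of $D$ has the form (3) with $E_{kj}=\emptyset$. Apply Theorem 2 with $Z=B=D$. □

Since $\{0\}$ is invariant along no nonzero vector, we recover [3, Theorem 2]. On the other hand, a single line and the set $\mathbb Q^{n-1}\times\mathbb R$ are stability sets with $D=\mathbb R^n$.

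**Corollary 2** *For $n\le3$, Theorem 2 remains true if (3) and (4) are replaced by (3′) and (4′) in the definition of admissibility. For every $n\ge4$ it does not.*

*Proof* Let $n\le3$. We must derive (3) and (4) from the modified conditions. They are trivial if $S=D$. Otherwise we factor out the line given by (ii) and work in $\mathbb R^m$ with $m\le2$.

There a convex set $C$ has only countably many faces of positive dimension. This is clear if $\dim C\le1$. If $\dim C=2$, the one-dimensional cells are pairwise disjoint open subsets of the boundary of $C$, which is separable. Also, every relatively $G_\delta$ subset of $C$ consisting of extreme points belongs to $\mathcal E(C)$.

By (3′) and Proposition 1, $S\setminus D^{(0)}$ is therefore $F_\sigma$, and $S\cap D^{(0)}$ is a countable union of members of $\mathcal E(D)$. This gives (3). Likewise, $(B\setminus Z)\cap B^{(0)}$ is a countable union of members of $\mathcal E(B)$. For each of the countably many faces $F$ of $B$ of positive dimension, (4′) gives $(B\setminus Z)\cap\operatorname{ri}(F)=V\cap F$ with $V$ open. Since $F=B\cap\operatorname{aff}(F)\in\mathcal E(B)$, we obtain (4).

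Now let $n\ge4$ and let $\mathbb T\subseteq\mathbb R^2$ be the unit circle. There is a Borel set $T\subseteq\mathbb T$ which is not $G_{\delta\sigma}$ [5, Theorem 22.4]. Every Borel subset of a Polish space is a continuous injective image of a closed subset of the Baire space [5, Theorem 13.7]. So there are a relatively closed subset $N$ of $(0,1)\setminus\mathbb Q$ and a continuous bijection $\pi:N\to T$. Put

$$Z=B=D=\operatorname{conv}(\mathbb T)\times[0,1]\times\mathbb R^{n-3},\qquad S=\{(\pi(t),t):t\in N\}\times\mathbb R^{n-3}.$$

The set $S$ is $G_\delta$, being closed in $\mathbb T\times((0,1)\setminus\mathbb Q)\times\mathbb R^{n-3}$. It meets each cell of $D$ in an affine subspace or not at all. Thus (3′), (4′) and (ii) hold.

Suppose that (3) holds and put $M_k=\bigcap_j(A_{kj}\cup E_{kj})$. Let $I\subseteq(0,1)$ be a compact interval with rational endpoints. For $v\in\mathbb T$, the segment $I_v=\{v\}\times I\times\{0\}$ lies in the cell of $(v,\frac12,0)$. By compactness, $I_v$ misses $M_k$ if and only if there is a finite set $J$ of indices with

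$$(v,\tfrac12,0)\notin\bigcup_{j\in J}E_{kj}\qquad\text{and}\qquad I_v\cap\bigcap_{j\in J}A_{kj}=\emptyset.$$

For fixed $J$, the first condition defines an $F_\sigma$ subset of $\mathbb T$ and the second an open one. Hence $\{v\in\mathbb T:I_v\cap M_k\ne\emptyset\}$ is $G_\delta$. The union of these sets over $k$ and $I$ is $T$, a contradiction. By Theorem 2, the chain is not a duality chain. □

*Remark 1* For $n\le2$ every stability set is $F_\sigma$, since by (ii) either $S=D$ or $D$ has finitely many faces. For $n=3$ and any $G_{\delta\sigma}$ set $T\subseteq\mathbb T$, Corollary 2 gives an lsc pair with $Z=B=D=\operatorname{conv}(\mathbb T)\times\mathbb R$ and $S=T\times\mathbb R$. So the Borel class in (3′) cannot be lowered.

We close with the composite problem. Let $L:\mathbb R^n\to\mathbb R^m$ be linear, with $n\geq 1$. We call proper convex functions $f$ on $\mathbb R^n$ and $g$ on $\mathbb R^m$ *totally unstable for $L$* if $p=0$ is the one and only point for which there is $y\in\mathbb R^m$ with

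$$(f+g\circ L)^*(p)=f^*(p-L^Ty)+g^*(y). \tag{13}$$

The inequality "$\le$" in (13) always holds. When $L$ is the identity, the next statement is [3, Theorem 2].

**Theorem 3** *A totally unstable pair for $L$ exists if and only if $L$ is injective and not surjective. In this case the functions can be chosen lsc.*

*Proof* "$\Leftarrow$" Apply Propositions 4 and 5, together with (6), to the admissible chain $S=\{0\}$, $Z=B=D=\mathbb R^n$. We get a proper convex lsc function $\Phi$ on $\mathbb R^n\times\mathbb R$ such that the equation $\Phi^*(p,s)=(\Phi(\cdot,0))^*(p)$ has a solution $s$ exactly for $p=0$.

Choose $e\notin L(\mathbb R^n)$. Put $f=0$, define $g(Lx+te)=\Phi(x,t)$, and let $g=+\infty$ outside $L(\mathbb R^n)+\mathbb Re$. Then $f^*=\delta_{\{0\}}$ and $g^*(y)=\Phi^*(L^Ty,\langle e,y\rangle)$. The map $y\mapsto(L^Ty,\langle e,y\rangle)$ is onto, being the adjoint of an injective map. So $f,g$ is totally unstable for $L$.

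"$\Rightarrow$" Let $f,g$ be totally unstable for $L$ and put $h=f+g\circ L$. Choose $y$ satisfying (13) for $p=0$ and put $u=-L^Ty$. Then $h^*(0)>-\infty$, so $h$ is proper. For $p\neq0$ the failure of (13) gives $h^*(p)<+\infty$, and by convexity $h^*$ is finite everywhere. Thus $X=\partial h^*(0)$, the set of minimizers of $\bar h$, is nonempty and compact.

Let $x_0\in X$. Since $\bar f+\bar g\circ L\le\bar h$, we have

$$\bar f(x_0)+f^*(u)+\bar g(Lx_0)+g^*(y)\le\bar h(x_0)+h^*(0)=0=\langle u,x_0\rangle+\langle y,Lx_0\rangle.$$

The Young–Fenchel inequality gives $u\in\partial\bar f(x_0)$, $y\in\partial\bar g(Lx_0)$ and $\bar h(x_0)=\bar f(x_0)+\bar g(Lx_0)$. We claim that

$$Lx=Lx_0\ \text{ and }\ \bar h(x)=\bar f(x)+\bar g(Lx)\quad\Longrightarrow\quad\partial\bar f(x)\subseteq\{u\}. \tag{14}$$

Indeed, for $u'\in\partial\bar f(x)$ we get

$$f^*(u')+g^*(y)=\langle u'-u,x\rangle-\bar h(x)\le h^*(u'-u).$$

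So (13) holds for $p=u'-u$, whence $u'=u$.

In particular, $\partial\bar f(x_0)=\{u\}$. A subdifferential is nonempty and bounded exactly at the interior points of the domain [8, Theorem 23.4]. Hence $x_0\in\operatorname{int}(\operatorname{dom}(\bar f))=\operatorname{int}(\operatorname{dom}(f))$.

Suppose that $L$ is surjective, and so open. Since $Lx_0\in\operatorname{cl}(\operatorname{dom}(g))$, there is $x\in\operatorname{int}(\operatorname{dom}(f))$ with $Lx\in\operatorname{ri}(\operatorname{dom}(g))$. Under this classical regularity condition, (13) has a solution $y$ for every $p$ [8, Theorems 6.7, 16.3 and 16.4], a contradiction.

Suppose that $Lv=0$ for some $v\ne0$. Choose $x_0\in X$ maximizing $\langle v,\cdot\rangle$, and $\varepsilon>0$ with $x=x_0+\varepsilon v\in\operatorname{int}(\operatorname{dom}(f))$. The function $f$ is continuous at $x$ and at $x_0$, and $g\circ L$ is unchanged by translations along $v$. Therefore

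$$\bar h(x)-f(x)=\bar h(x_0)-f(x_0)=\bar g(Lx).$$

By (14), the nonempty set $\partial\bar f(x)$ equals $\{u\}$. It follows that

$$\bar h(x)=\langle u,x\rangle-f^*(u)+\langle y,Lx\rangle-g^*(y)=-h^*(0).$$

So $x\in X$, which contradicts the choice of $x_0$. □
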